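# Linearly Many Affine Pieces Certify Regions of Attraction from Fixed Data, up to a Small Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tacchi, Lian and Jones certify a region of attraction from $n$ samples of a vector field and a Lipschitz bound $M$. They solve a cone program for a piecewise affine Lyapunov function on a tessellation chosen by the user. We ask how many cells a dataset can force this tessellation to have. For the Euclidean norm, with the dimension, the number of facets of the domain and a slack $\varepsilon$ fixed, the answer is $O(n)$. One function with that many pieces satisfies the cone constraints and certifies every state that remains safe for the data-based differential inclusion when $M$ becomes $(1+\varepsilon)M$ and positions are perturbed by $\varepsilon$ times the data resolution. The bound does not depend on the sample locations or on any decay rate. Linear growth is necessary, and no bound in $n$ holds without slack in $M$. In a planar example, refining a uniform triangulation requires $\Omega(n^2)$ cells.

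**Keywords:** Stability of nonlinear systems, Piecewise affine Lyapunov functions, Converse theorems, Differential inclusions, Mesh complexity.

## 1 Introduction

Samples of a vector field and a bound on its Lipschitz constant confine the velocity at each state to an intersection of balls. Tacchi, Lian and Jones [1] use this to search for a piecewise affine (PWA) Lyapunov function (LF) by second order cone programming, and obtain an inner estimate of the region of attraction (RoA). A distinctive feature of their method is that the tessellation is independent of the sample locations.

This independence gives the method two sizes, the number $n$ of samples and the number $m$ of cells. Does the first control the second? The answer is not evident. With samples at spacing $h$, a slack in the Lipschitz bound tolerates velocity errors of order $h$. A trajectory crosses a cell of size $h$ in time of order $h$, so each crossing tolerates a position error of only $h^2$. Samples may also cluster at arbitrarily many scales, and the slack vanishes at every sample.

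Our contributions are the following.

- We construct a certificate with at most $(2p/\varepsilon)^{C}n$ simplices, where $p$ counts the bounding hyperplanes of the domain and $C$ depends only on the dimension $d$. Up to a factor $1+\varepsilon$ in the Euclidean Lipschitz bound and a small spatial tolerance, it certifies whatever any Lipschitz LF can certify from the same data (Theorem 4, Corollary 5).
- Each simplex uses at most $d$ samples, so the cone program itself has linear size.
- We show that linear growth is necessary for $d\ge2$, and that the slack in the Lipschitz bound cannot be removed (Propositions 14 and 15).
- We give planar datasets on which our construction uses $O(n)$ cells, while a uniform triangulation of a fixed orientation needs $\Omega(n^2)$ (Proposition 16).

### Previous Work

The choice of tessellation is left open in [1, Section 5.3]. The converse result in [1, Appendix B] adds both samples and cells, without counting them. Khattabi, Tacchi-Bénard and Olaru [2] refine data and tessellation iteratively, and note the absence of a sufficient condition on their density. The linear programming variant [3] takes its vertices from the graph of the uncertainty set.

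For known models, converse theorems for the continuous piecewise affine method guarantee success on sufficiently fine triangulations [4, 5]. The mesh width there depends on derivative bounds for a smooth LF. Adaptive meshes are explored in [6]. Reference [7] bounds a different resource, the number of simulated trajectories, in terms of decay rates. We know of no earlier bound on the number of cells in terms of a fixed dataset's size.

Several ingredients of our proof have precedents. Flow-aligned cells appear in [8], LFs obtained by ordering a transition graph in [9], and ordered families of funnels or patches in [10, 11]. Our counting uses the farthest-point ordering [12], in the spirit of linear-size meshing [13]. Proposition 8 is related to Filippov's theorem [14], but pays for errors with slack available at other times.

Section 2 states the problem and the main theorem. Section 3 introduces the length scale of the construction. Section 4 builds the LF, and Section 5 counts its pieces and completes the proof. Section 6 gives the lower bounds, and Section 7 concludes.

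**Notation:** The norm is Euclidean and $B(x,r)$ is a closed ball. A polytope is a bounded finite union of closed polyhedra. We write $a\lesssim b$ if $a\le(2/\varepsilon)^Cb$ with $C$ depending only on $d$. Solutions of differential inclusions are absolutely continuous.

## 2 Certifying regions of attraction from data

### 2.1 Fixed data and certificates

**Assumption 1.** The state set $X\subset\mathbb R^d$ is the interior of a polytope. The target $A\subset X$ is a polytope with $0\in\operatorname{int}A$. The boundary of $K:=\overline{X\setminus A}$ lies in $p$ hyperplanes.

**Assumption 2.** The dataset $\{(x_i,f_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R^d$ has distinct sites $x_i$, contains the known equilibrium $(0,0)$, and satisfies $\|f_i-f_j\|\le M\|x_i-x_j\|$ for a given $M>0$.

As in [1], $A$ represents a known part of the RoA. Put $S=\{x_i\}$ and let $h=\max_{x\in K}\operatorname{dist}(x,S)$ be the data resolution. For $L\ge M$ let

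$$F_L(x)=\bigcap_{i=1}^nB(f_i,L\|x-x_i\|).\tag{1}$$

**Definition 1.** A *certificate of size $m$* consists of:

- a polytope $P\subset K$, triangulated face to face by $m$ simplices of dimension $d$;
- a continuous $V:P\to\mathbb R$, affine with gradient $g_Y$ on each simplex $Y$;
- a level $a$ with $V\ge a$ on $\partial P\setminus A$;
- vectors $\gamma_{i,Y}$ such that, for every $Y$ and every vertex $y$ of $Y$,

$$\sum_i\gamma_{i,Y}=g_Y,\qquad \sum_i\Big(f_i^\top\gamma_{i,Y}+M\|\gamma_{i,Y}\|\,\|x_i-y\|\Big)<0.\tag{2}$$

It *certifies* the states $x\in P$ with $V(x)<a$.

Condition (2) is that of [1, Theorem 8]. As in [2], we impose nothing inside $A$. The program of [2] corresponds to $P=K$.

**Lemma 2.** *Every solution of $\dot x\in F_M(x)$ from a certified state reaches $A$ without leaving $X$.*

*Proof.* By Cauchy–Schwarz and convexity of the norm, (2) gives $c>0$ such that $g_Y^\top v\le-c$ whenever $x\in Y$ and $v\in F_M(x)$. Hence $V$ decreases at rate at least $c$ while the solution is in $P$. The solution reaches $\partial P$ at a point with $V<a$, which belongs to $A$. Before that, it lies in $\operatorname{int}P\subset X$. ∎

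**Problem 3.** How large must a certificate be, in terms of $n$, to certify what an arbitrary LF for (1) can certify?

### 2.2 A converse theorem of linear size

Fix $0<\varepsilon\le1$. For a compact set $E$, define the compact set

$$E^\varepsilon=\bigcup_{x\in E}B\big(x,\varepsilon\min(h,\|x\|)\big),$$

and consider

$$\dot\xi\in F_{(1+\varepsilon)M}(\xi),\qquad \xi(t)\in K^\varepsilon.\tag{3}$$

A solution of (3) is *trapped* if it is defined on $[0,\infty)$. It is *escaping* if it is defined on some $[0,T]$, $T\ge0$, and ends in $(\partial X)^\varepsilon$.

**Theorem 4.** *Under Assumptions 1 and 2, there is a certificate of size at most $(2p/\varepsilon)^Cn$, with $C=C(d)$, such that:*

1. *on each simplex, at most $d$ of the vectors $\gamma_{i,Y}$ are nonzero;*
2. *a state $x\in K$ is certified unless a trapped or escaping solution starts in $\{x\}^\varepsilon$;*
3. *$P=K$ if there is no trapped solution.*

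**Corollary 5.** *Suppose a Lipschitz function $W:\mathbb R^d\to\mathbb R$ satisfies $g^\top v<0$ for all $x\in K^\varepsilon$, all Clarke gradients $g$ of $W$ at $x$, and all $v\in F_{(1+\varepsilon)M}(x)$. Then the certificate of Theorem 4, which does not depend on $W$, has $P=K$ and certifies every $x\in K$ with*

$$\max_{\{x\}^\varepsilon}W<\min_{(\partial X)^\varepsilon}W.$$

*Proof.* By compactness and upper semicontinuity, $W$ decreases at a uniform rate along (3). This excludes trapped solutions, and escaping solutions from $\{x\}^\varepsilon$. ∎

**Corollary 6.** *Fix $X,A,M$. Let $f$ be $M$-Lipschitz on $\mathbb R^d$ with $f(0)=0$, and let $0<\theta\le1$. Suppose no solution of $\dot\xi\in B(f(\xi),\theta)$ stays within distance $\theta$ of $K$ forever. Then $f$ has a strictly decreasing PWA LF on $K$ with $O(\theta^{-d})$ simplices, uniformly in $f$.*

*Proof.* Take $O(\theta^{-d})$ samples with $h\le\min(\theta,\theta/(6M))$, and take $\varepsilon=1$. On $K^1$ we have $F_{2M}(x)\subset B(f(x),6Mh)$, so no solution is trapped. ∎

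## 3 Averaging the slack along trajectories

In Sections 3–5 we rescale time so that $M=1$, and set

$$\mu=1+\varepsilon/2,\qquad\eta=\varepsilon/20,\qquad\tau=10^{-6}\varepsilon^2,\qquad\kappa=\tau^2.$$

Kirszbraun's theorem [15] states that a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant. Fix any $1$-Lipschitz extension $f$ of the data, with flow $\phi_t$. It need not be the true dynamics.

### 3.1 A length scale

Let $\rho(x)=\min(h,\operatorname{dist}(x,S))$. The size of our cells is governed by its average along the flow,

$$w(x)=\frac1{2\tau}\int_{\mathbb R}e^{-|t|/\tau}\rho(\phi_tx)\,dt.\tag{4}$$

**Lemma 7.** *The following hold.*

1. *For $L\ge1$, $F_L$ is $L$-Lipschitz in the Hausdorff metric and $f(x)\in F_L(x)$.*
2. *$F_\mu(x)+B(0,\varepsilon\rho(x)/2)\subset F_{1+\varepsilon}(x)$. For $x\in K$, $F_\mu(x)\subset B(f(x),3\rho(x))$.*
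3. *$w$ is $2$-Lipschitz, $w(x)\le2\min(h,\|x\|)$, and $w(\phi_tx)\le e^{|t|/\tau}w(x)$.*
4. *$\int_{-2\tau}^{2\tau}\rho(\phi_tx)\,dt\le15\tau w(x)$.*
5. *$|w(x)-\rho(x)|\le2\tau\|f(x)\|$, and $w(x)>0$ if $f(x)\ne0$.*

*Proof.* If $v\in F_L(x)$, the data together with $(x,v)$ are $L$-Lipschitz. Extending them to a second point proves item 1. Item 2 follows from the triangle inequality. Items 3–5 follow from (4), $w(0)=0$, $2e^2<15$, and the Grönwall bounds

$$\|\phi_tx-\phi_tx'\|\le e^{|t|}\|x-x'\|,\qquad\|\phi_tx-x\|\le(e^{|t|}-1)\|f(x)\|.\qquad∎$$

### 3.2 Correcting approximate solutions

The slack in item 2 vanishes at the samples. Nevertheless, it pays for errors proportional to $w$ everywhere.

**Proposition 8.** *Let $y:[0,T]\to\mathbb R^d$ be absolutely continuous and satisfy, almost everywhere,*

$$\operatorname{dist}(\dot y,F_\mu(y))\le\eta w(y),\qquad\|\dot y-f(y)\|\le3\rho(y)+\eta w(y).\tag{5}$$

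*Then some solution of $\dot\xi\in F_{1+\varepsilon}(\xi)$ satisfies $\|\xi-y\|\le2\tau\min(h,\|y\|)$ on $[0,T]$.*

*Proof.* See Appendix A. ∎

## 4 Building a robust Lyapunov function

We use polyhedral funnels that are followed for a time at least $\tau$. Rounding errors occur only between funnels, so they do not accumulate from cell to cell.

### 4.1 Centre lines

Let $K_0=\{x\in K:0\notin F_\mu(x)\}$. This is the set on which the covering condition of [1, Section 5.1] holds with constant $\mu$. For $x\in K_0$, some sample has $\|f_i\|>\mu\|x-x_i\|$. Since $\|f(x)\|\ge\|f_i\|-\|x-x_i\|$, Lemma 7 gives

$$f_i\ne0,\qquad\|x-x_i\|\le\|f_i\|\le\tfrac3\varepsilon\|f(x)\|,\qquad w(x)\le\tfrac4\varepsilon\|f(x)\|.\tag{6}$$

Thus $\|f\|$, and therefore $w$, is bounded away from zero on $\overline{K_0}$.

Choose a maximal set $Z\subset K_0$ of *seeds* whose tubes

$$T(z)=\bigcup_{|t|\le\tau/2}B(\phi_tz,\kappa w(z))$$

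are pairwise disjoint. It is finite. For $z\in Z$ put

$$w_z=w(z),\quad s_z=\|f(z)\|,\quad\delta=100\tau w_z,\quad N=\Big\lceil\frac{s_z+w_z}{\kappa w_z}\Big\rceil,\quad t_k=\frac{k\tau}N,\quad z_k=\phi_{t_k}z.$$

We suppress the dependence on $z$ when the seed is clear. A *step* is a pair $(z,k)$ with $-N\le k<2N$. It is *active* if $\operatorname{dist}(z_k,K)\le\delta$.

For $|t|\le2\tau$ we have $\|f(\phi_tz)-f(z)\|\le s_z/2$. Hence

$$\tfrac12s_z|t-t'|\le\|\phi_tz-\phi_{t'}z\|\le\tfrac32s_z|t-t'|\qquad(|t|,|t'|\le2\tau).\tag{7}$$

In particular, the centre line moves by at most $\kappa w_z$ during a step. Lemma 7 also gives

$$w_z/10\le w\le10w_z\quad\text{on }B(z_k,\delta).\tag{8}$$

**Lemma 9.** *(i) Every $x\in K_0$ lies in $B(\phi_tz,8\kappa w_z)$ for some $z\in Z$ and $|t|\le\tau$.*

*(ii) For $x\in\mathbb R^d$, $r>0$ and $\Gamma\ge1$, the number of steps with $\|z_k-x\|\le r\le\Gamma w_z$ is $\lesssim\Gamma^{2d}$.*

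*Proof.* (i) By maximality, $T(x)$ meets some $T(z)$. Flowing back to $x$ gives $\|x-\phi_tz\|\le2\kappa(w(x)+w_z)$ with $|t|\le\tau$. Then $w(x)\le ew_z+4\kappa(w(x)+w_z)$, so $w(x)\le3w_z$.

(ii) Write $t_k=l\tau+t'$ with $l\in\{-1,0,1,2\}$ and $|t'|\le\tau/2$. Then $\phi_{t'}z\in B(\phi_{-l\tau}x,2r)$. The balls $B(\phi_{t'}z,\kappa r/\Gamma)\subset T(z)$ are disjoint for distinct seeds, so $\lesssim\Gamma^d$ seeds contribute. By (6) and (7), the points $z_k$ of one seed are at least $\varepsilon\tau\kappa w_z/20$ apart. Each seed therefore contributes $\lesssim\Gamma^d$ steps. ∎

### 4.2 Polyhedral funnels

Fix a seed. For an active step let

$$G_k=\bigcap_iB(f_i,\|z_k-x_i\|+\delta),$$

and for an inactive step let $G_k=B(f(z_k),\delta)$. In both cases,

$$B(f(z_k),\delta)\subset G_k\subset B(f(z_k),2\rho(z_k)+3\delta),\qquad\max_{v\in G_k}\operatorname{dist}(v,F_\mu(z_k))\le5\delta/\varepsilon.\tag{9}$$

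To check this for an active step, put $D=\operatorname{dist}(z_k,S)\le\rho(z_k)+\delta$. The nearest sample gives $G_k\subset B(f(z_k),2D+\delta)$. This proves the second inclusion, and also the last bound when $D<2\delta/\varepsilon$. When $D\ge2\delta/\varepsilon$, we have $G_k\subset F_\mu(z_k)$.

Write $G(t)=G_k$ on $[t_k,t_{k+1})$ and $q(t)=2\rho(\phi_tz)+4\delta$. Then

$$f(\phi_tz)\in G(t)\subset B(f(\phi_tz),q(t)).$$

Items 4 and 5 of Lemma 7, with (7), give $\int_{-\tau}^{2\tau}q\le31\tau w_z$ and $q\le3(w_z+s_z)$. The integral of $q$ over one step is thus at most $\kappa w_z$.

Select start indices $J\subset\{-N,\dots,N\}$ as follows. Begin with $-N$, and repeatedly add the first index at which the integral of $q$ since the last selection has reached $\kappa w_z$. Then $|J|\lesssim1$, and each $t\in[-\tau,\tau]$ has some $j\in J$ with

$$t_j\le t,\qquad\int_{t_j}^tq\le2\kappa w_z.\tag{10}$$

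For $j\in J$ and $t\in[t_j,2\tau]$, let $E_j(t)$ be the set of values $\zeta(t)$ of curves with $\zeta(t_j)\in B(z_j,8\kappa w_z)$ and $\dot\zeta\in G$. These curves satisfy

$$\|\zeta(t)-\phi_tz\|\le8\kappa w_z+\int_{t_j}^tq\le32\tau w_z.\tag{11}$$

The set $E_j(t)$ is compact, convex and contains $B(\phi_tz,8\kappa w_z)$. Within a step, $E_j(t+s)=E_j(t)+sG_k$, so its support function is affine in $t$.

Fix a $\kappa$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\lesssim1$, and define

$$\psi_j(x,t)=\max\Big\{0,\ \max_{\nu\in\mathcal N}\Big(\nu^\top x-\max_{x'\in E_j(t)}\nu^\top x'\Big)\Big\}.$$

**Lemma 10.** *If $t\in[t_k,t_{k+1}]$ and $\psi_j(x,t)\le\kappa w_z$, then $\operatorname{dist}(x,E_j(t))\le2\kappa w_z$ and $x\in B(z_k,\delta)\cap B(z_{k+1},\delta)$.*

*Proof.* Let $x'$ be the projection of $x$ onto $E_j(t)$. If $x\ne x'$, choose $\nu\in\mathcal N$ within $\kappa$ of the direction of $x-x'$. Then

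$$\psi_j(x,t)\ge(1-\kappa)\|x-x'\|-\kappa\operatorname{diam}E_j(t).$$

Both claims now follow from (11). ∎

### 4.3 Ordering the funnels

A *node* is a triple $\alpha=(z,j,k)$ with $j\in J$, $k\ge j$ and $(z,k)$ active. Put $B_\alpha=B(z_k,\delta)$. The node is an *entry* for $x\in K_0$ if some $t\in[t_k,t_{k+1})$ satisfies $t\le\tau$, (10) and $\|x-\phi_tz\|\le8\kappa w_z$. By Lemma 9(i), every point of $K_0$ has an entry.

There are two kinds of directed edges.

- We join $(z,j,k)$ to $(z,j,k+1)$ when both are nodes.
- A node with $k=2N-1$ has the *outlet* $O=\{x\in K:\psi_j(x,2\tau)\le\kappa w_z\}$. We join it to all entries of all points of $O\cap K_0$. It is *stalled* if $O\not\subset K_0$.

A node is *bad* if a path from it, possibly of length zero, reaches a cycle or a stalled node. Any other node is *exposed* if it can reach a node $\beta$ with $B_\beta\cap\partial X\ne\varnothing$, and *safe* otherwise.

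**Proposition 11.** *If $x\in K_0$ has a bad entry, a trapped solution starts in $\{x\}^\varepsilon$. If it has an exposed entry, an escaping solution starts there.*

*Proof.* Cut a path from the entry at its outlet edges. Each resulting passage follows one funnel $(z,j)$. It starts from a point $x_*$ at an entry time $t_*\le\tau$, with $x_*=x$ for the first passage.

Suppose the passage must end at an outlet point $x^*$, for example the point that generates the next edge. Lemma 10 provides a curve $\zeta$ of this funnel with $\|\zeta(2\tau)-x^*\|\le2\kappa w_z$. By (10) and (11), $\|\zeta(t_*)-x_*\|\le18\kappa w_z$. Add to $\zeta$ the affine function of time that corrects both endpoints. Its slope is at most $20\kappa w_z/\tau\le\delta$. On each step of the passage, the corrected curve $y$ satisfies

$$y\in B(z_k,\delta),\qquad\operatorname{dist}(\dot y,G_k)\le\delta.\tag{12}$$

For a final passage without a prescribed endpoint, use $y(t)=\phi_tz+x_*-\phi_{t_*}z$, which also satisfies (12).

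By (9), (12) and Lemma 7,

$$\operatorname{dist}(\dot y,F_\mu(y))\le8\delta/\varepsilon,\qquad\|\dot y-f(y)\|\le2\rho(y)+7\delta.$$

By (8), $8\delta/\varepsilon\le8000\tau w(y)/\varepsilon\le\eta w(y)$. The concatenated passages therefore satisfy (5).

If the path ends at a stalled node, choose $x^*\in O\setminus K_0$ and prolong $y$ by the constant $x^*$. This preserves (5), by Lemma 7(2). If the path reaches a cycle, repeat the cycle. Every cycle contains an outlet edge, and each completed passage lasts at least $\tau$. A bad entry thus yields curves of arbitrarily long duration.

Apply Proposition 8 to obtain $\xi$. All steps on the path are active, and $2\delta\le4000\tau\min(h,\|y\|)$. Hence each $y(t)$ is within $4000\tau\min(h,\|y(t)\|)$ of some $x'\in K$. Then $\|y(t)\|\le2\|x'\|$, and

$$\|\xi(t)-x'\|\le8004\tau\min(h,\|x'\|)\le\varepsilon\min(h,\|x'\|).$$

So $\xi$ solves (3). At the initial time we can take $x'=x$.

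For an exposed entry, we can take $x'\in\partial X$ at the final time, so $\xi$ escapes. For a bad entry, let the duration tend to infinity and apply Arzelà–Ascoli. Locally uniform limits of solutions are solutions, because $F_{1+\varepsilon}$ is continuous with compact convex values [14]. The limit is trapped. ∎

Delete the bad nodes. The remaining graph is acyclic and contains all successors of its nodes. Successors of safe nodes are safe. We can therefore number the nodes by $c_\alpha\in\{1,\dots,\bar c\}$, decreasing along edges, so that the safe nodes receive $1,\dots,c_0$. Define

$$V_\alpha(x)=\min_{t_k\le t\le t_{k+1}}\Big[c_\alpha-(t-t_k)+\frac{\bar c+1}{\kappa w_z}\psi_j(x,t)\Big],\qquad V=\min\Big(\bar c+1,\ \min_\alpha V_\alpha\Big),\tag{13}$$

and put

$$P=\overline{\{x\in K:V(x)<\bar c+1\}},\qquad a=c_0+\tfrac12.$$

If $V_\alpha(x)\le\bar c+1$, every minimizer in (13) has $\psi_j(x,t)\le\kappa w_z$, so $x\in B_\alpha$ by Lemma 10. Eliminating $t$ from the $|\mathcal N|+3$ linear inequalities defining the epigraph shows that $V_\alpha$ is a maximum of $\lesssim1$ affine functions.

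## 5 Size of the certificate

### 5.1 Charging steps to samples

The next lemma is where averaging pays off. A long tube on which $w$ is small must pass many well-separated samples.

**Lemma 12.** *There are $\lesssim n$ nodes.*

*Proof.* Since $|J|\lesssim1$, it suffices to count active steps. Order the samples so that each $x_i$ is farthest from the set of its predecessors. Let $r_i$ be that distance, with $r_1=\infty$. The sequence $r_i$ is nonincreasing.

Put $\Gamma=900/(\varepsilon\tau)$. Call a step *anchored* if

$$\|z_k-x_i\|\le r\le\Gamma w_z$$

for some $i$ and some positive $r\in\{2h,\|f_i\|,600r_i\}$. There are at most $3n$ such pairs $(i,r)$, so Lemma 9(ii) gives $\lesssim n$ anchored steps. We show that, for each seed, the number of active steps is $\lesssim$ the number of anchored steps.

*Case 1: $60w_z\ge h$.* Every active step has a sample within $h+\delta\le2h$, so it is anchored.

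*Case 2: $\tau s_z\le300w_z$.* Here $N\lesssim1$. By (6), the step $(z,0)$ is anchored with $r=\|f_i\|$.

*Case 3: neither inequality holds.* Put $\ell=300w_z/s_z<\tau$. By Lemma 7(4), the set of $|t|\le2\tau$ with $\rho(\phi_tz)>60w_z$ has measure at most $\tau/4$. Recall that $60w_z<h$. Hence, for $t$ in a subset of $[0,\tau]$ of measure at least $\tau/2$, both $\phi_tz$ and $\phi_{t+\ell}z$ have a sample within $60w_z$. By (7), these two points are between $150w_z$ and $450w_z$ apart.

Every sample is within $w_z$ of a sample with $r_i\ge w_z$. We thus find two distinct samples $x_{i'},x_i$ of this kind, with $i'<i$, one within $61w_z$ of each point. For the step containing $t$,

$$w_z\le r_i\le\|x_i-x_{i'}\|\le572w_z,\qquad\|z_k-x_i\|\le512w_z.$$

This step is anchored with $r=600r_i$. At least $N/2$ of the $3N$ steps are therefore anchored. ∎

### 5.2 A conforming triangulation

**Lemma 13.** *The set $P$ has a face-to-face triangulation with at most $(2p/\varepsilon)^Cn$ simplices. On the interior of each, $V$ is affine and $V=V_\alpha<\bar c+1$ for a single node $\alpha$.*

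*Proof.* Take the maximal closed dyadic cubes $Q$ with $\operatorname{diam}Q\le\tau\min_Qw$. They tile $\{w>0\}$. Maximality and the Lipschitz bound on $w$ give

$$\tau w(x)/3\le\operatorname{diam}Q\le\tau w(x)\qquad(x\in Q).$$

Each cube therefore meets $\lesssim1$ cubes. By (8), each $B_\alpha$ meets $\lesssim1$ cubes, so $P$ is covered by $\lesssim n$ cubes. By (8) and Lemma 9(ii), each cube meets $B_\alpha$ for $\lesssim1$ nodes.

For a cube $Q$, list the constant $\bar c+1$ and the affine pieces of all $V_\alpha$ with $B_\alpha\cap Q\ne\varnothing$. Let $H(Q)$ consist of the hyperplanes on which two distinct listed functions agree, the facet hyperplanes of $Q$, and the $p$ hyperplanes of Assumption 1. Thus $|H(Q)|\lesssim p$.

For $x$ with $w(x)>0$, let $\sigma(x)$ be the relatively open cell containing $x$ in the arrangement $H(x)=\bigcup_{Q\ni x}H(Q)$. If $x'\in\sigma(x)$, each cube containing $x$ contains $x'$ and has the same tangent cone at both points. These cubes cover a neighbourhood of $x$, hence one of $x'$, so no other cube contains $x'$. Consequently $\sigma(x')=\sigma(x)$, and the cells form a partition.

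If $x'\in\overline{\sigma(x)}$, then $H(x')\supset H(x)$, so $\sigma(x')\subset\overline{\sigma(x)}$. The relative boundary of a cell is therefore a union of cells of smaller dimension. In order of increasing dimension, cone the triangulated boundary of each cell from a point of the cell. This produces a simplicial complex.

A cube contains $\lesssim p^d$ cells. Each $d$-simplex in it corresponds to a chain of $d+1$ such cells, which gives the size bound. Finally, a $d$-dimensional cell lies inside or outside $K$, and the listed functions have a fixed order on it. Hence $P$ is a union of closed $d$-dimensional cells on which $V$ has the stated form. ∎

### 5.3 Proof of Theorem 4

*Cone constraints.* Take a simplex $Y$ with its node $\alpha=(z,j,k)$, so that $Y\subset B_\alpha$. Let $x\in\operatorname{int}Y$, and let $t$ minimize (13). We claim that $t<t_{k+1}$.

If $t=t_{k+1}<2\tau$, Lemma 10 shows that the next step is active. Its node $\beta$ has $c_\beta\le c_\alpha-1$, and using the same $t$ gives $V_\beta(x)<V_\alpha(x)$. If $t=2\tau$, then $x$ lies in the outlet. Since $\alpha$ is not stalled, $x$ has an entry $\beta$ that is a successor of $\alpha$, and $V_\beta(x)\le c_\beta<V_\alpha(x)$. Both cases contradict $V(x)=V_\alpha(x)$.

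For $v\in G_k$ and small $s>0$, we have $\psi_j(x+sv,t+s)\le\psi_j(x,t)$. Hence $V(x+sv)\le V(x)-s$, and

$$\max_{v\in G_k}g_Y^\top v\le-1.$$

Let $v^*$ attain the maximum. The point $f(z_k)$ satisfies all constraints defining $G_k$ strictly. The Karush–Kuhn–Tucker conditions therefore give $g_Y=\sum_i\lambda_i(v^*-f_i)$, with $\lambda_i\ge0$ supported on tight constraints. By Carathéodory's theorem for cones, at most $d$ terms are needed. With $\gamma_{i,Y}=\lambda_i(v^*-f_i)$,

$$\sum_i\Big(f_i^\top\gamma_{i,Y}+\|\gamma_{i,Y}\|(\|z_k-x_i\|+\delta)\Big)=g_Y^\top v^*\le-1.$$

Every vertex of $Y$ lies in $B(z_k,\delta)$. This proves (2) and item 1.

*Boundary condition.* Let $x\in\partial P\setminus A$. If $V(x)=\bar c+1$, then $V(x)>a$. Otherwise $x\in\partial K\setminus A\subset\partial X$. No ball of a safe node meets $\partial X$, so $V(x)\ge c_0+1-\tau>a$.

*Items 2 and 3.* If $x\in K\setminus K_0$, the constant curve $x$ is a trapped solution. Otherwise $x$ has an entry $\alpha$. If $\alpha$ is not bad, then $V(x)\le c_\alpha$ and $x\in P$. If $\alpha$ is safe, then $V(x)\le c_0<a$. Proposition 11 covers the remaining cases, and Lemma 13 gives the size. ∎

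*Remark.* The construction uses the data, one interpolant and a graph ordering, and it requests no new samples. Keeping only the selected samples on each simplex, and using vertex values as unknowns, gives a cone program with $O(n)$ variables and constraints for fixed $d,p,\varepsilon$. The constants are very large, and we make no claim about the running time of the construction.

## 6 Lower bounds

### 6.1 Linear growth is necessary

**Proposition 14.** *For each $d\ge2$ there are $c>0$ and datasets of arbitrarily large size $n$, with $X$ and $A$ cubes, such that (3) has no trapped solution for $\varepsilon=1/2$, while every certificate with $P=K$ has size at least $cn$.*

*Proof.* Write $x=(z,x')\in\mathbb C\times\mathbb R^{d-2}$ and $\varphi=\arg z-\log|z|$. Consider the Lipschitz system

$$\dot z=z\big(-(1+\mathrm i)\cos2\varphi+\mathrm i\sin\varphi\big),\qquad\dot x'=-x',$$

and let $M$ be its Lipschitz constant. Here $\frac d{dt}\log|z|=-\cos2\varphi$ and $\dot\varphi=\sin\varphi$. The $C^1$ function $W=|z|^2e^{4\cos\varphi}+\|x'\|^2$ satisfies

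$$\dot W=-2W,\qquad W\ge e^{-4}\|x\|^2,\qquad\|\nabla W\|=O(\|x\|).$$

Take $X=(-1,1)^d$ and $A=[-r,r]^d$ with $r$ small. Choose $n=\Theta(\log(1/r))$ samples, including the origin, with $\operatorname{dist}(x,S)\le c_1\|x\|$ whenever $r/2\le\|x\|\le2\sqrt d$. For a small constant $c_1$, $W$ decreases strictly along (3), so no solution is trapped.

On any interval of the positive real axis of logarithmic length $2\pi$, the ratio $\dot z/|z|$ takes the values $-1-\mathrm i$, $1+2\mathrm i$ and $1$. Their convex hull contains zero, so no simplex satisfying (2) contains such an interval. Covering $[r,1]$ takes at least $\log(1/r)/(2\pi)$ simplices. ∎

### 6.2 The slack in the Lipschitz bound is necessary

Weakly damped rotations are a classical source of complicated polyhedral LFs [16]. Four samples suffice to force one.

**Proposition 15.** *Let $X=(-4,4)^2$, $A=[-\frac12,\frac12]^2$ and $0<\lambda\le1/50$. There are four samples and a bound $M$ such that $\|x\|^2$ decreases strictly along $F_M$ on $[-20,20]^2\setminus\{0\}$, while every certificate with $P=K$ has size $m\ge\pi/\lambda-1$.*

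*Proof.* Take $f(z)=(\mathrm i-\lambda)z$ and $M=|\mathrm i-\lambda|$. Sample the origin and the vertices of a triangle containing $[-20,20]^2$. Let $x=\sum_i\theta_ix_i$ be a convex combination of the sites, and write $v\in F_M(x)$ as $f(x')$. Then

$$\|x'-x\|^2=\sum_i\theta_i\big(\|x'-x_i\|^2-\|x-x_i\|^2\big)\le0.$$

Thus $F_M=\{f\}$ on the triangle, which proves the first claim.

Given a certificate, choose $z_0$ with $1.9<|z_0|<2.1$ such that $V(z_0)$ is not a vertex value. Follow its level curve until it closes or reaches the boundary of the annulus $1\le|z|\le3$. This arc has at most $m+1$ segments.

Orbits of $f$ are labelled by $\chi=\log|z|+\lambda\arg z$ modulo $2\pi\lambda$. Distinct points of the arc lie on distinct orbits, because $V$ decreases strictly along orbits in the annulus. A continuous determination of $\chi$ is therefore strictly monotone on the arc, with variation at most $2\pi\lambda$.

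It follows that $\arg z$ changes by at least $2\pi$ in absolute value. For a closed arc, the change is a nonzero multiple of $2\pi$. Otherwise $\log|z|$ changes by at least $\log1.4>4\pi\lambda$.

On a nonradial segment, the second derivative of $\chi$ with respect to $\arg z$ is at least $1$. A segment subtending an angle $\omega_l$ thus contributes at least $\omega_l^2/2$ to the variation. By Cauchy–Schwarz,

$$4\pi^2\le(m+1)\sum_l\omega_l^2\le4\pi\lambda(m+1).\qquad∎$$

### 6.3 Uniform refinement can be quadratically larger

In coordinates $(s,y)$, let $\mathcal T_\ell$ be the triangulation cut out by the lines $s\in\ell\mathbb Z$ and $y\pm s\in2\ell\mathbb Z$. It is the standard triangulation of a square grid, rotated by $45^\circ$.

**Proposition 16.** *There are fixed rectangles $X$, $A$ and $R\subset X\setminus A$, a fixed $M$, and datasets of arbitrarily large size $n$, with the following properties. A certificate of size $O(n)$ with $P=K$ certifies all of $R$. If a certificate with $P=K$ certifies any point of $R$, and its function is affine on each cell of $\mathcal T_\ell$ restricted to $K$, then $\mathcal T_\ell$ has $\Omega(n^2)$ cells in $K$.*

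*Proof.* See Appendix B. ∎

## 7 Conclusion

With a fixed slack, dimension and number of facets, the size of a dataset controls the size of its best PWA certificate, and the worst-case dependence is linear. The relevant length scale is the distance to the data averaged along trajectories. Uniform refinement can miss the linear bound by a factor of order $n$. The optimal dependence on $\varepsilon$ and $d$, the removal of the spatial tolerance, and a practical version of the construction remain open.

## Appendix A: Proof of Proposition 8

Extend $y$ to $\mathbb R$ by the flow of $f$, which preserves (5). Define

$$k_1(t)=\tfrac1{2\tau}e^{-|t|/\tau},\qquad k_2(t)=\tfrac1{4\tau}e^{-|t|/(2\tau)},\qquad r=\rho\circ y,\qquad\omega=w\circ y,\qquad b=k_2*r.$$

**Comparing the averages.** For $s\ge0$, Grönwall's inequality gives

$$\|y(t\pm s)-\phi_{\pm s}y(t)\|\le\int_0^se^{s-s'}(3r+\eta\omega)(t\pm s')\,ds'.$$

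Insert this into (4) and use $k_1\le2k_2$:

$$\omega\le k_1*r+\frac\tau{1-\tau}\,k_1*(3r+\eta\omega)\le4b+2\tau\,k_1*\omega.$$

Since $b(t+s)\le e^{|s|/(2\tau)}b(t)$, we have $k_1*b\le2b$. The function $\omega$ is bounded, so iteration gives $\omega\le4b/(1-4\tau)\le8b$.

By (5), $\|\dot y\|\le5\|y\|$. Together with $r\le\min(h,\|y\|)$, this yields

$$b\le2\min(h,\|y\|).\tag{14}$$

If $r\equiv0$, then $\omega\equiv0$ and we take $\xi=y$. Otherwise $b$ is positive everywhere.

**Moving errors to where slack is available.** Let

$$\mathcal C=\{\chi\in L^2([0,T];\mathbb R^d):\|\chi\|\le10\eta b\text{ a.e.}\},$$

and extend its elements by zero. For $\chi\in\mathcal C$ set

$$\beta=-r\cdot\big(k_2*(\chi/b)\big),\qquad u(t)=\int_{-\infty}^t(\chi+\beta).$$

Then $\|\beta\|\le10\eta r=\varepsilon r/2$. Because $b=k_2*r$, Fubini's theorem gives

$$u(t)=\iint\frac{\chi(s)}{b(s)}\,k_2(t'-s)\,r(t')\,\big(\mathbf 1_{s<t}-\mathbf 1_{t'<t}\big)\,ds\,dt'.$$

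For fixed $t'$, only those $s$ on the other side of $t$ contribute. The integral of $k_2(t'-s)$ over that half-line is $2\tau k_2(t'-t)$. Hence

$$\|u\|\le20\eta\tau b\le\tau b.\tag{15}$$

**A fixed point.** Let $\Pi_E$ denote projection onto a compact convex set $E$, and put $v=\Pi_{F_\mu(y)}\dot y$. By Lemma 7(2), $v+\beta\in F_{1+\varepsilon}(y)$. Define

$$\Psi(\chi)=\Pi_{F_{1+\varepsilon}(y+u)}(v+\beta)-\beta-\dot y.$$

By Lemma 7(1), (5) and (15),

$$\|\Psi(\chi)\|\le2\|u\|+\|v-\dot y\|\le(40\tau+8)\eta b\le10\eta b.$$

Thus $\Psi$ maps the closed bounded convex set $\mathcal C$ into itself.

The map $\chi\mapsto(u,\beta)$ is continuous from $\mathcal C$ to $C([0,T];\mathbb R^{2d})$. Its image is bounded and equi-Lipschitz, hence relatively compact. Projection is continuous in the point and, for the Hausdorff metric, in the convex set. By dominated convergence, $(u,\beta)\mapsto\Psi$ is continuous into $L^2$.

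Schauder's theorem gives $\chi=\Psi(\chi)$. For $\xi=y+u$ we obtain

$$\dot\xi=\dot y+\chi+\beta\in F_{1+\varepsilon}(\xi).$$

The distance bound follows from (14) and (15). ∎

## Appendix B: Proof of Proposition 16

Let $X=(-1,8)\times(-1,1)$ and $A=[-\frac12,\frac12]^2$. Take as sites the origin and a fine square grid in $X$, so that $n=\Theta(h^{-2})$. Put $\vartheta=\Gamma h$ and $R=[7.25,7.5]\times[-c,c]$. The constants $\Gamma$ (large) and $c$ (small) are fixed below, and $h$ is then sufficiently small. Sample the system

$$\dot s=-\alpha(s),\qquad\dot y=\beta(s)y,$$

where

$$\alpha(s)=\min\big\{s,\ 1,\ \max(\vartheta,|2s-5|),\ \max(\vartheta,|2s-13|)\big\}.$$

The function $\beta$ interpolates linearly the values $-1,1,1,0,0,-1$ at $s=1,\dots,6$, and equals $-1$ elsewhere. The field is Lipschitz on $|y|\le2$ with constant $M=5$. It squeezes $R$ into a thin stream, carries the stream horizontally through the *channel* $4\le s\le5$, and then expands it.

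**The linear certificate.** For $\varepsilon=1$, solutions of (3) have velocity errors at most $30h$. Take $\Gamma\ge60$. Along a trapped solution, first $s$ and then $y$ would enter and remain in $[-\frac14,\frac14]$. This is impossible in $K^1$, so no solution is trapped.

Put $I(s)=\int_s^4\beta/\alpha$. Direct integration gives $I(2)=I(7)=\frac32+\log(1/\vartheta)$. On $[\frac14,8]$ we have

$$e^I=O(1/\vartheta),\qquad\int e^{-I}/\alpha=O(1),\qquad\int\alpha^{-2}=O(1/\vartheta).$$

The middle bound uses $|I'|=1/\alpha$ on $[2,3]\cup[6,7]$.

While $s\ge\frac14$, we have $\dot s\le-\alpha/2$, and $1/|\dot s|$ differs from $1/\alpha$ by at most $60h/\alpha^2$. For a solution starting at $(s_1,y_1)\in R^1$, variation of constants with $s$ as time gives

$$|y(s)|\le C_1e^{I(s)}\Big(e^{-I(s_1)}|y_1|+h\int e^{-I}/\alpha\Big)\le C_2(c+h+1/\Gamma),$$

with absolute constants $C_1,C_2$. Choose $c$ and $\Gamma$ so that this is below $\frac14$ for small $h$. The solution then avoids $(\partial X)^1$, and it must leave $K^1$ before $s=\frac14$. Theorem 4 certifies $R$ with $P=K$ and $O(n)$ triangles.

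**Inequalities on the uniform mesh.** Suppose $V$ is as in the second assertion and $\ell\ge800\vartheta^2$. Since $\mathcal T_{\ell/2}$ refines $\mathcal T_\ell$, we may also assume $\ell\le1/800$. With $r=\lceil\vartheta/\ell\rceil$, we have $200r^2\ell\le1$. This keeps all points used below inside the channel.

Channel points with $|y|\ge\vartheta$ flow to $\partial X$, because $e^{I(2)}>1/\vartheta$. They therefore have $V\ge a$. The trajectory of the certified point crosses the channel with $V<a$. Hence some vertex $(s_0,y_0)$, with $5-\ell<s_0\le5$, has $V<a$ and $|y_0|<\vartheta$.

For integers $t\ge0$ and $j$, define

$$v_t(j)=V(s_0-2t\ell,\,y_0+2j\ell)+V(s_0-2t\ell,\,y_0-2j\ell)-2a.$$

Then $v_t$ is even, $v_0(0)<0$ and $v_t(r)\ge0$.

Let $\Delta$ be the second difference in $j$, and let $Q=\mathrm{Id}+\Delta/4$. A horizontal move of length $\ell$ from a vertex, in either direction, ends at the midpoint of a vertical edge. Monotonicity of $V$ along the flow thus gives

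$$v_t\ge v_{t+1},\qquad v_t\ge Qv_{t+1},\qquad Qv_t\ge v_{t+1}.$$

In particular, $|\Delta v_t|\le4(v_{t-1}-v_{t+1})$.

Put $L=2r^2$, $u_t=Q^Lv_t$ and $g_t=u_{t-1}-u_{t+1}$. The kernel $\pi(l)=4^{-L}\binom{2L}{L+l}$ of $Q^L$ is nonincreasing in $|l|$, and $\pi(r)/\pi(0)\ge1-r^2/L=\frac12$. Consequently

$$\pi(l-i)\le2\big(\pi(l-j)+\pi(l+j)\big)\qquad(|i|\le j\le r).$$

Since $g_t$ is $Q^L$ applied to an even nonnegative sequence, $g_t(i)\le4g_t(j)$ in this range. For $0\le j<r$ we obtain

$$u_t(j+1)-u_t(j)=\tfrac12\sum_{|i|\le j}\Delta u_t(i)\le16r\min\{g_t(j),g_t(j+1)\}.\tag{16}$$

**Negative values spread.** We claim that $u_{t_0}(j)<0$ implies $u_{t_0+68r}(j+1)<0$. Otherwise, on $[t_0,t_0+68r]$, the sequence $p_t=u_t(j+1)$ is nonnegative and nonincreasing, while $q_t=-u_t(j)$ is positive and nondecreasing. Put $t_1=t_0+34r$. Sum (16) over the times with $t-t_0$ odd, using $g_t(j)$ before $t_1$ and $g_t(j+1)$ after it. The two sums telescope and give

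$$17r\,p_{t_1}\le16r\,q_{t_1},\qquad17r\,q_{t_1}\le16r\,p_{t_1}.$$

This is impossible because $q_{t_1}>0$.

Now $u_L(0)\le v_0(0)<0$. Applying the claim $r$ times gives $u_{70r^2}(r)<0$. However, $u_{70r^2}(r)\ge v_{72r^2}(r)\ge0$, a contradiction.

Therefore $\ell<800\vartheta^2=O(1/n)$, and $\mathcal T_\ell$ has $\Omega(\ell^{-2})=\Omega(n^2)$ cells in $K$. ∎
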